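# Approximate Equivalence Between SE(3) Convolution and SO(3) Convolution via One Fixed Spatial Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolution on $\mathrm{SE}(3)$ is often split into a spatial layer, which treats each orientation separately, and a rotational layer, which treats each position separately. Poulenard, Ovsjanikov and Guibas showed that this splitting recovers general layers if the number of hidden channels is multiplied by the size of a kernel basis. We ask what such layers can express with no extra channels. We show that every $\mathrm{SE}(3)$ convolution can be approximated by a rotational layer conjugated by one orthogonal spatial filter. The filter is the same on all channels and is chosen before the target. The rotational layer has no larger norm than the target. Three layers therefore give convergence on each input, and a fourth, low-pass, layer gives convergence in operator norm. Both numbers are optimal. The cost is angular resolution: for features of degree at most $L$, at fixed accuracy and radial resolution, the rotational layer has bandwidth $O(L^3\log^2L)$, and fixed filters require order $L^3$. The construction relies on the non-commutativity of $\mathrm{SO}(3)$, and we prove that its planar analogue is false.

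## 1 Introduction

Networks for 3D data can be made equivariant to rigid motions by placing their features on the group $\mathrm{SE}(3)$ and using group convolutions as linear layers. The kernel of such a layer is a function of six variables, which makes it expensive to store and to apply. Several architectures therefore use two simpler operations [1, 2, 3]. A *spatial layer* filters each orientation with a rotated copy of a kernel on $\mathbb R^3$. A *rotational layer* performs an $\mathrm{SO}(3)$ convolution at each position.

Poulenard, Ovsjanikov and Guibas [4] analyze these two components in their study of the equivalence between group convolution and Tensor Field Networks (TFN) [5, 6]. They show that spatial layers alone give multi-view networks. They also show that a spatial layer followed by a rotational layer recovers any layer expanded in a finite product basis. Their construction uses one hidden channel for each pair of an output channel and a basis kernel on $\mathrm{SO}(3)$, so its width grows with the complexity of the target.

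It is natural to ask whether these channels are needed. *Can a bounded number of spatial and rotational layers, with no extra channels, approximate every $\mathrm{SE}(3)$ convolution?* With one channel, this asks us to build a function of six variables from a few functions of three variables.

In this work we show that the answer is yes. Every convolution $T$ satisfies, to any accuracy,
$$T\approx A^*\,B\,A\,\Pi_L .$$
Here $\Pi_L$ is an angular low-pass filter, $A$ is an orthogonal spatial layer that acts identically on all channels, and $B$ is a rotational layer with $\|B\|\le\|T\|$. Once the resolution is fixed, only $B$ depends on $T$. All learned weights can thus be placed in an operation that moves no information between positions, even when the target is a spatial filter.

Our results concern expressive power in the continuous setting, with Lebesgue measure on $\mathbb R^3$. The layer $B$ has a high bandwidth and $A$ is not local, so we claim no gain in running time.

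## 2 Background and Overview

**Generality via extra channels.** Chen et al. [1] use separable $\mathrm{SE}(3)$ convolution on point clouds. Related designs exist for other Lie groups [2] and for position-orientation space [3]. Knigge et al. [2, Appendix A.5] point out that a separable kernel is strictly less expressive than a general one. Theorem 4.1 of [4] closes this gap by widening the hidden layer. We will see that no fixed width closes it with two layers.

**Generality via depth.** In the Fourier domain a spatial layer is a multiplication operator, while a rotational layer remains a convolution. The closest matrix result is that of Huhtanen and Perämäki [7]: every complex $n\times n$ matrix is a product of at most $2n-1$ diagonal and circulant matrices. Such products have been used as network layers [8]. There the number of factors grows with the size of the target. We know of no earlier approximation theorem for separable $\mathrm{SE}(3)$ convolution in which both width and depth stay bounded.

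**Random modulation.** Random signs or phases spread a signal over many frequencies. This idea underlies fast dimension reduction [9] and sensing by random convolution [10], and we borrow it from there. A related idea in quantum information is to evade a conservation law with an auxiliary state spread over many values of the conserved quantity [11]. For a rotational layer, the conserved quantity is the Wigner degree.

**Generality via angular frequency (our contribution).** In degree $J$, a one-channel rotational layer applies an arbitrary matrix of size $2J+1$. We show that, after a suitable random spatial filter, almost all the energy of a low-degree signal lies in high degrees that each hold a nearly undistorted, rescaled copy of the signal. A rotational layer can apply the target to every copy, and the inverse filter reassembles the result (Theorems 4.1 and 4.2). We then prove lower bounds on the number of layers (Theorem 4.3) and on the bandwidth (Theorem 4.4).

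## 3 Convolution and its components

Signals are square integrable functions $f:\mathbb R^3\times\mathrm{SO}(3)\to\mathbb R^c$, complexified when we take Fourier transforms. The invariant measures on $\mathrm{SO}(3)$ and on the sphere $S^2$ have mass one. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The symbol $\lesssim$ hides absolute constants.

**Definition 3.1 (Convolution and its components [4]).** For matrix valued kernels $g,\kappa,\theta$, the $\mathrm{SE}(3)$ convolution, the spatial layer and the rotational layer are
$$\begin{aligned}
Tf(x,R)&=\iint g(H^{-1}(x-t),H^{-1}R)\,f(t,H)\,dt\,dH,\\
Af(x,R)&=\int \kappa(R^{-1}(x-t))\,f(t,R)\,dt,\\
Bf(x,R)&=\int \theta(H^{-1}R)\,f(x,H)\,dH .
\end{aligned}$$

**The Wigner basis.** Let $D^J$ be the complex Wigner matrices. The functions $e^J_{mn}=\sqrt{2J+1}\,D^J_{mn}$, with $|m|,|n|\le J$, form an orthonormal basis of $L^2(\mathrm{SO}(3))$. We call $J$ the *degree* and $m$ the *helicity*. Let $V_L$ be the span of the degrees at most $L$, let $\Pi_L$ be the orthogonal projection onto it, and let $V_{L,m}$ be its part of helicity $m$. The dimensions of $V_L$ and $V_{L,m}$ are
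$$d=\sum_{\ell\le L}(2\ell+1)^2\asymp(L+1)^3,\qquad d_m=(L+1)^2-m^2 .$$

**The spatial Fourier transform.** After a Fourier transform in $x$, a convolution acts at frequency $\xi$ by
$$T_\xi\varphi(R)=\int\hat g(H^{-1}\xi,H^{-1}R)\,\varphi(H)\,dH .$$
Writing $\lambda_Q\varphi(R)=\varphi(Q^{-1}R)$, we have $T_{Q\xi}=\lambda_QT_\xi\lambda_Q^{-1}$. Hence $T$ is determined by the operators $T_p:=T_{pe_3}$ for $p>0$, and $\|T\|=\operatorname{ess\,sup}_p\|T_p\|$.

Each $T_p$ commutes with left rotations about $e_3$, which means that it preserves helicity. The operator $T$ preserves real signals exactly when the $T_p$ commute with the antiunitary involution
$$\mathcal C\varphi(R)=\overline{\varphi(\sigma R)},$$
where $\sigma$ is the half-turn about $e_2$. We call *layer* any operator defined by a bounded measurable family $(T_p)$ with these two properties.

**Spatial layers.** Put $\eta(R)=R^{-1}e_3\in S^2$. Then $A_p$ is multiplication by $a(p\,\eta(R))$, where $a=\hat\kappa$ is the *symbol*. We allow every bounded measurable symbol with $a(-\xi)=\overline{a(\xi)}$. An *all-pass filter* is a spatial layer whose symbol is a scalar of modulus one, applied to each channel. It is orthogonal, and its inverse $A^*$ has symbol $\bar a$.

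**Rotational layers.** Here $B_p$ does not depend on $p$. A function of helicity $m$ has one coefficient vector $x_J\in\mathbb C^{2J+1}\otimes\mathbb C^c$ in each degree $J\ge|m|$. The layer acts by $x_J\mapsto B^Jx_J$, with the same matrix $B^J$ for all $m$ (compare [4, Lemma 4.2]). We allow every bounded family $(B^J)$ that commutes with $\mathcal C$. If $B^J=0$ for $J>\Lambda$, we say that $B$ has *bandwidth* $\Lambda$, and its kernel is then smooth. The projection $\Pi_L$ is an example.

**Definition 3.2 (Layers of finite resolution).** Fix a partition of $(0,\infty)$ into intervals $I_1,\dots,I_q$, called *shells*. A layer has *resolution* $(L,q)$ if $T=\Pi_LT\Pi_L$ and $T_p$ equals a constant $T_{(r)}$ on each shell $I_r$. We put $N=qd$.

Under the equivalence of [4], the condition $T=\Pi_LT\Pi_L$ says that the input and output TFN features have types at most $L$. Every convolution with an integrable kernel is a norm limit of layers of finite resolution (Appendix B.3).

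## 4 Our contributions

We first construct the filter in Section 4.1 and derive the approximation theorems in Section 4.2. Sections 4.3 and 4.4 give the lower bounds. Proofs are in Appendix B.

### 4.1 Storing a signal in high degrees

We regard functions on $S^2$ as functions on $\mathrm{SO}(3)$ through $\eta$. Multiplication by such a function preserves helicity. A *mask* is a measurable function $a:S^2\to\mathbb C$ with $|a|=1$ and $a(-\eta)=\overline{a(\eta)}$. Masks $a_1,\dots,a_q$ define an all-pass filter, whose symbol at $p\eta$ is $a_r(\eta)$ for $p\in I_r$.

**Definition 4.1 (Transfer matrices).** For $J\ge L$ and $a\in L^2(S^2)$, let $Z_J(a):V_L\to\mathbb C^{2J+1}$ be the linear map given on each $V_{L,m}$ by
$$(Z_J(a)\varphi)_n=\langle a\varphi,e^J_{mn}\rangle .$$
For masks $a_1,\dots,a_q$, put
$$Z_J=[\,Z_J(a_1)\ \cdots\ Z_J(a_q)\,]:V_L^q\to\mathbb C^{2J+1},\qquad s_J=\min_{\|\varphi\|=1}\|Z_J\varphi\| .$$

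All shells and all helicities are sent to the same space $\mathbb C^{2J+1}$, because a rotational layer must use the same matrix for all of them. The number $s_J$ measures how well they can still be told apart.

**Lemma 4.1 (Conjugation to a rotational layer).** *Let $A$ be the filter defined by $q$ masks, and let $\tau=1-\sum_{J=L}^\Lambda s_J^2$. There is a linear map $T\mapsto B(T)$, from layers of resolution $(L,q)$ to rotational layers of bandwidth $\Lambda$ with the same input and output channels, which preserves products and adjoints and satisfies*
$$\|B(T)\|\le\|T\|,\qquad \|T-A^*B(T)A\,\Pi_L\|\le2\sqrt\tau\,\|T\| .$$

The main step is to make $\tau$ small.

**Lemma 4.2 (Existence of good masks).** *Let $\Lambda\ge3$ and suppose that $\gamma:=(N\log^2\Lambda/\Lambda)^{1/6}\le1/2$. Then there are masks with $\tau\lesssim\gamma$.*

The masks take random values $(\pm1\pm\mathrm i)/\sqrt2$ on the cells of a random partition of the sphere.

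### 4.2 Relation between SE(3) convolution and SO(3) convolution

**Theorem 4.1 (Equivalence via a fixed filter).** *There is an absolute constant $C$ with the following property. For every $L$, every partition into $q$ shells and every integer $\Lambda\ge3$, there is an all-pass filter $A$ such that each layer $T$ of resolution $(L,q)$, with any numbers of channels, satisfies*
$$\|T-A^*B(T)A\,\Pi_L\|\le C\left(\frac{N\log^2\Lambda}{\Lambda}\right)^{1/12}\|T\| .$$
*Here $B(T)$ is a rotational layer of bandwidth $\Lambda$ with the same channels as $T$, and $\|B(T)\|\le\|T\|$. The map $T\mapsto B(T)$ is linear and preserves products and adjoints.*

Refining the resolution gives a statement about all convolutions.

**Theorem 4.2 (Separability without extra channels).** *There is a sequence of all-pass filters $A_k$ such that, for every $\mathrm{SE}(3)$ convolution $T$ with an integrable kernel, there are rotational layers $B_k$ with smooth kernels and $\|B_k\|\le\|T\|$ for which:*

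1. *$A_k^*B_kA_k\Pi_k\to T$ in operator norm;*
2. *$A_k^*B_kA_kf\to Tf$ in $L^2$ for every input $f$.*

*Moreover, on any finite set of inputs, $T$ is approximated to any accuracy by a product $A^*BA$ whose kernels are all smooth and compactly supported, with $A$ scalar, $\|A\|\le1$ and $\|B\|\le\|T\|$.*

The norm bound lets us apply this to networks. Consider $n$ convolutions of norm at most one, separated by 1-Lipschitz activations that vanish at zero. If we replace each by a product from part 1 with error at most $\varepsilon$, the output changes by at most $n\varepsilon\|f\|$. The new network has the same widths, and its only spatial operations are one filter and its inverse.

### 4.3 The number of layers

Neither part of Theorem 4.2 holds with fewer layers. This remains true if all factors may depend on the target and have arbitrary norms and bandwidths.

**Theorem 4.3 (Optimality of the depth).**

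1. *For every $w$ there is a one-channel convolution with an integrable kernel that is not a limit, on each input, of products $B_2AB_1$ with at most $w$ hidden channels. These products include both orders of two layers.*
2. *There is a one-channel convolution with an integrable kernel, with $T=\Pi_1T\Pi_1$, that is not a norm limit of products of at most three one-channel spatial or rotational layers.*

### 4.4 The bandwidth and the planar case

For fixed accuracy and fixed $q$, Theorem 4.1 uses $\Lambda=O(L^3\log^2L)$. For filters chosen before the target, only the logarithms could be removed.

**Theorem 4.4 (Width, bandwidth and norm).** *Let $A_1$ and $A_2$ be spatial layers of norm at most one, from $1$ to $w$ channels and from $w$ to $1$ channels. Suppose that for every one-channel layer $T$ of resolution $(L,1)$ with $\|T\|\le1$, some rotational layer $B$ of bandwidth $\Lambda$ and norm at most $K$ satisfies*
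$$\|T-\Pi_LA_2BA_1\Pi_L\|\le1/2 .$$
*Then $w(2\Lambda+1)K^2\gtrsim(L+1)^3$.*

*For $\mathrm{SE}(2)$, with $V_L$ the trigonometric polynomials of degree at most $L$, the same hypothesis implies $wK^2\ge(2L+1)/4$, whatever the bandwidth.*

So the planar analogue of Theorem 4.1 is false. The irreducible complex representations of $\mathrm{SO}(2)$ have dimension one, and its high frequencies offer no room for a copy of the signal.

## 5 Conclusion

The extra channels in the separable factorization of $\mathrm{SE}(3)$ convolution can be replaced by angular frequencies, with no loss in norm and with a spatial filter that is never trained. The least number of layers is three for convergence on each input and four for convergence in norm.

We have not determined the best dependence on the accuracy or on the number of shells, and Theorem 4.4 does not cover filters adapted to the target. Our proof uses the spatial Fourier transform, so it does not apply to point cloud measures.

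## A Background material

### A.1 Wigner matrices and Clebsch–Gordan coefficients

We use the following facts from [12]. The matrices $D^J$ are unitary, with $\overline{D^J_{mn}}=(-1)^{m-n}D^J_{-m,-n}$ and $D^J_{mn}(\sigma)=(-1)^{J-n}\delta_{m,-n}$. Consequently
$$\mathcal Ce^J_{mn}=(-1)^{J+n}e^J_{m,-n}.\tag{1}$$

The functions $e^j_{0k}$ depend only on $\eta$ and form an orthonormal basis of the spherical harmonics of degree $j$. The Clebsch–Gordan coefficients $\langle jk;\ell n|Jn'\rangle$ vanish unless $|j-J|\le\ell\le j+J$. For admissible degrees they satisfy
$$\langle e^j_{0k}e^\ell_{mn},e^J_{mn'}\rangle=\sqrt{\tfrac{(2j+1)(2\ell+1)}{2J+1}}\,\langle j0;\ell m|Jm\rangle\langle jk;\ell n|Jn'\rangle,\tag{2}$$
$$\sum_{n,n'}\langle jk;\ell n|Jn'\rangle\langle j'k';\ell n|Jn'\rangle=\tfrac{2J+1}{2j+1}\,\delta_{jj'}\delta_{kk'},\tag{3}$$
$$(2\ell+1)\langle j0;\ell m|Jm\rangle^2=(2J+1)\langle j0;Jm|\ell m\rangle^2.\tag{4}$$

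In degree $j$, the raising operator sends the weight vector $|j,k\rangle$ to $\sqrt{j(j+1)-k(k+1)}\,|j,k+1\rangle$.

### A.2 Legendre polynomials

For $0<\vartheta<\pi$ we have $|P_j(\cos\vartheta)|\le1$ and
$$|P_{j+1}(\cos\vartheta)-P_j(\cos\vartheta)|\le\vartheta,\qquad |P_j(\cos\vartheta)|\le\sqrt{\frac2{\pi j\sin\vartheta}}\quad(j\ge1).\tag{5}$$
The first bound holds for all $j\ge0$ by Laplace's formula, which writes $P_j(\cos\vartheta)$ as the mean over $\phi$ of $(\cos\vartheta+\mathrm i\sin\vartheta\cos\phi)^j$. The second is Bernstein's inequality [13, Theorem 7.3.3].

A continuous positive semidefinite kernel $\rho$ on $S^2$ that depends only on the distance $\vartheta$ has an absolutely convergent expansion [14]
$$\rho(\vartheta)=\sum_j(2j+1)\,\omega_jP_j(\cos\vartheta),\qquad \omega_j=\frac12\int_0^\pi\rho(\vartheta)P_j(\cos\vartheta)\sin\vartheta\,d\vartheta\ge0 .\tag{6}$$

### A.3 Random signs

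Let $\epsilon_t,\epsilon'_t$ be independent uniform signs. For any finite family of matrices $X_{st}$, decoupling [15, Theorem 8.11] gives
$$\mathbb E\Big\|\sum_{s\ne t}\epsilon_s\epsilon_tX_{st}\Big\|\le4\,\mathbb E\Big\|\sum_{s,t}\epsilon_s\epsilon'_tX_{st}\Big\| .\tag{7}$$
For $n_1\times n_2$ matrices $X_t$, the matrix Khintchine inequality [16, Theorem 4.1.1] gives
$$\mathbb E\Big\|\sum_t\epsilon_tX_t\Big\|\le\sqrt{2\log(n_1+n_2)}\,\max\Big(\Big\|\sum_tX_t^*X_t\Big\|,\Big\|\sum_tX_tX_t^*\Big\|\Big)^{1/2}.\tag{8}$$

## B Proofs of theorems

### B.1 Proof of Lemma 4.1

If $L\le J\le\Lambda$ and $s_J>0$, let $U_J=Z_J(Z_J^*Z_J)^{-1/2}$, which is an isometry. For all other $J$, put $U_J=0$ and read $s_J$ as zero. We let $Z_J$ and $U_J$ act on each channel separately. Define $B=B(T)$ by
$$B^J=U_J\,(T_{(1)}\oplus\dots\oplus T_{(q)})\,U_J^* .$$
This is linear in $T$, preserves products and adjoints, and gives $\|B\|\le\|T\|$.

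We check that $B$ is real. By (1), $\mathcal C$ acts on coefficient vectors of degree $J$ by an antiunitary map $\mathcal C_J$ that does not depend on the helicity. Since $\eta(\sigma R)=-\eta(R)$, multiplication by a mask commutes with $\mathcal C$. Hence $Z_J\mathcal C=\mathcal C_JZ_J$, and the same relation holds for $U_J$. Each $T_{(r)}$ commutes with $\mathcal C$, so $B^J$ commutes with $\mathcal C_J$.

Now fix a shell $r$ and a helicity $|m|\le L$. Regard $\varphi\in V_{L,m}\otimes\mathbb C^c$ as an element of the $r$-th summand of $V_L^q\otimes\mathbb C^c$. Let $W\varphi$ be the function of helicity $m$ whose coefficient vectors are $s_JU_J\varphi$. Since $T_{(r)}$ preserves helicity,
$$BW\varphi=WT_{(r)}\varphi .$$
When $s_J>0$ we have $U_J^*Z_J=(Z_J^*Z_J)^{1/2}\succeq s_JI$. Using $|a_r|=1$, we obtain
$$\|a_r\varphi-W\varphi\|^2=\|\varphi\|^2-2\sum_Js_J\langle U_J^*Z_J\varphi,\varphi\rangle+\sum_Js_J^2\|\varphi\|^2\le\tau\|\varphi\|^2 .$$
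Applying this to $\varphi$ and to $T_{(r)}\varphi$ gives
$$\|\bar a_rB(a_r\varphi)-T_{(r)}\varphi\|\le\|B(a_r\varphi-W\varphi)\|+\|WT_{(r)}\varphi-a_rT_{(r)}\varphi\|\le2\sqrt\tau\,\|T\|\,\|\varphi\| .$$
The operator on the left preserves helicity, and different helicities are orthogonal. The bound therefore holds on all of $V_L\otimes\mathbb C^c$, for every shell. ∎

### B.2 Proof of Lemma 4.2

We first bound a quadratic expression in random signs. The method of iterating the Khintchine inequality goes back to [17]. The use of a covariance bound, our third hypothesis below, to control the crossed term follows the idea of [18].

**Lemma B.1 (Off-diagonal terms).** *Let $M_t$ be finitely many $n\times N$ matrices, and write $M[z]=\sum_tz_tM_t$. Suppose that $\beta\le\alpha$ and*
$$\Big\|\sum_tM_t^*M_t\Big\|\le\alpha^2,\qquad\Big\|\sum_tM_tM_t^*\Big\|\le\beta^2,\qquad\|M[z]\|_F\le\beta\|z\|_2\ \text{ for all complex }z .$$
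*Then $\mathbb E\|\sum_{s\ne t}\epsilon_s\epsilon_tM_s^*M_t\|\lesssim\alpha\beta\log(2nN)$.*

*Proof.* Put $l=\log(2nN)$ and $Z=M[\epsilon]$. Let $X$ be the block column $(Z^*M_t)_t$. Apply (7), and then (8) to the signs $\epsilon'$. This bounds the expectation by a constant times
$$\sqrt l\,\big(\beta\,\mathbb E\|Z\|+\mathbb E\|X\|\big).$$
By (8), $\mathbb E\|Z\|\lesssim\alpha\sqrt l$. It remains to show that $\mathbb E\|X\|\lesssim\alpha\beta\sqrt l$.

Write $X=\sum_s\epsilon_sX_s$ with $X_s=(M_s^*M_t)_t$. The ranges of all $X_s$ lie in the space of sequences $(F(M_t))_t$, where $F:\mathbb C^{n\times N}\to\mathbb C^N$ is linear. This space has dimension at most $nN^2$, so the dimensional factor in (8) is $O(\sqrt l)$. Next,
$$\sum_sX_s^*X_s=\sum_tM_t^*\Big(\sum_sM_sM_s^*\Big)M_t\preceq\alpha^2\beta^2I .$$

Finally, $\|\sum_sX_sX_s^*\|^{1/2}$ is the supremum of $|\sum_{s,t}\langle M_tx_s,M_sy_t\rangle|$ over families with $\sum\|x_s\|^2=\sum\|y_t\|^2=1$. Take singular value decompositions
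$$x_s=\sum_i\mu_i\phi_{is}f_i,\qquad y_t=\sum_j\nu_j\psi_{jt}g_j,$$
where $(f_i),(g_j),(\phi_i),(\psi_j)$ are orthonormal families and $\sum\mu_i^2=\sum\nu_j^2=1$. The sum becomes
$$\sum_{i,j}\mu_i\nu_j\,\big\langle M[\bar\psi_j]f_i,\ M[\bar\phi_i]g_j\big\rangle .$$
By Cauchy–Schwarz its modulus is at most
$$\Big(\sum_j\nu_j^2\|M[\bar\psi_j]\|_F^2\Big)^{1/2}\Big(\sum_i\mu_i^2\|M[\bar\phi_i]\|_F^2\Big)^{1/2}\le\beta^2\le\alpha\beta .$$
Now (8) gives the required bound on $\mathbb E\|X\|$. ∎

We turn to Lemma 4.2. Put $h=1/(\gamma\Lambda)$. Since $N/\Lambda\le\gamma^6\le1/64$, we have $\Lambda\ge64N$ and $h\le\gamma^5\le1/32$.

**Identities for the transfer matrices.** Fix $L\le J\le\Lambda$. We have $Z_J(a)=\int_{S^2}a(\eta)M(\eta)\,d\eta$, where
$$M(\eta)_{n,(\ell,m,k)}=e^\ell_{mk}(R)\,\overline{e^J_{mn}(R)}$$
for any $R$ with $\eta(R)=\eta$. Unitarity of the Wigner matrices gives
$$(M^*M)_{(\ell,m,k),(\ell',m',k')}=(2J+1)\,\delta_{mm'}\,\overline{e^\ell_{mk}}\,e^{\ell'}_{m'k'},\qquad (MM^*)_{nn'}=\sum_{\ell,m}(2\ell+1)\,\overline{e^J_{mn}}\,e^J_{mn'} .$$
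Therefore
$$\int M^*M=(2J+1)I,\qquad\int MM^*=d\,I,\qquad\|M(\eta)\|_F^2=(2J+1)d .\tag{9}$$
Since $\sum_{\ell,m,k}|e^\ell_{mk}|^2=d$, we also have
$$\|Z_J(a)\|_F^2\le\sum_{\ell,m,k}\|a\,e^\ell_{mk}\|_2^2=d\,\|a\|_2^2 .\tag{10}$$

**The random partition.** We use an antipodally symmetric version of Matheron's dead leaves model [19]. Take a Poisson process of unit intensity on $S^2\times(0,\infty)$, and list its locations $x_1,x_2,\dots$ in order of the second coordinate. The $s$-th *leaf* is the union of the open caps of radius $h$ about $x_s$ and $-x_s$. Almost surely, finitely many leaves cover the sphere.

Let $\Omega_s$ be the part of the cap about $x_s$ that no earlier leaf covers. The cells $\Omega_s$ and $-\Omega_s$ partition the sphere. Let $\mathcal U$ be the family of functions
$$\frac{1_{\Omega_s}+1_{-\Omega_s}}{\sqrt2},\qquad \frac{\mathrm i\,(1_{\Omega_s}-1_{-\Omega_s})}{\sqrt2},$$
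taken over the nonempty cells. These functions are orthogonal and have squared norms at most $h^2$. With independent signs, the functions
$$a_r=\sum_{u\in\mathcal U}\epsilon_{r,u}\,u,\qquad r=1,\dots,q,$$
are masks.

For $t=(r,u)$, let $M_t$ have $Z_J(u)$ in its $r$-th block of columns and zeros elsewhere. Then $Z_J=\sum_t\epsilon_tM_t$, and
$$Z_J^*Z_J=I_q\otimes G_J+\sum_{s\ne t}\epsilon_s\epsilon_tM_s^*M_t,\qquad G_J=\sum_{u\in\mathcal U}Z_J(u)^*Z_J(u).\tag{11}$$

**Fluctuations of the signs.** Condition on the partition. Bessel's inequality and (9) give the first two hypotheses of Lemma B.1 with $\alpha^2=h^2(2\Lambda+1)$ and $\beta^2=h^2N$. The third follows from (10). The second term of (11) thus has expected norm
$$\lesssim h^2\sqrt{\Lambda N}\,\log\Lambda .\tag{12}$$

**Fluctuations of the partition.** The kernel $\chi(\eta,\eta')=\sum_uu(\eta)\overline{u(\eta')}$ equals one if $\eta$ and $\eta'$ lie in the same cell, and zero otherwise. We have
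$$G_J=\iint\chi(\eta,\eta')\,M(\eta')^*M(\eta)\,d\eta\,d\eta' .$$
The variable $\chi(\eta,\eta')$ vanishes at distances above $2h$. It depends only on the Poisson points located within $h$ of $\pm\eta$ or $\pm\eta'$.

Hence $\chi(\eta_1,\eta_2)$ and $\chi(\eta_3,\eta_4)$ are uncorrelated unless both pairs have distance at most $2h$ and $\eta_3$ is within $6h$ of $\pm\eta_1$. These quadruples have measure $O(h^6)$. Expanding the square and using the last identity in (9), we get
$$\big(\mathbb E\|G_J-\mathbb EG_J\|_F^2\big)^{1/2}\lesssim\Lambda\,d\,h^3 .\tag{13}$$

**The mean.** The kernel $\rho=\mathbb E\chi$ is positive semidefinite and depends only on the distance $\vartheta$. Consider the first leaf that covers either of two points. This shows that $\rho(\vartheta)$ is the area of the intersection of the caps of radius $h$ about them, divided by the area of their union. So $\rho$ is continuous, vanishes for $\vartheta\ge2h$, and satisfies
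$$\rho(0)=1,\qquad 0\le1-\rho(\vartheta)\lesssim\vartheta/h .$$
By (5) and (6), its coefficients satisfy
$$\sum_j(2j+1)\omega_j=1,\qquad0\le\omega_j\lesssim h^2,\qquad|\omega_{j+1}-\omega_j|\lesssim h^3 .$$
At $\vartheta=4/\Lambda$, Bernstein's inequality gives $|P_j(\cos\vartheta)|\le1/2$ for $j>\Lambda$. Thus $\sum_{j>\Lambda}(2j+1)\omega_j\le2(1-\rho(4/\Lambda))$, and
$$1-\sum_{J=L}^\Lambda(2J+1)\omega_J\lesssim L^2h^2+\frac1{\Lambda h}.\tag{14}$$

Expanding $\rho$ in spherical harmonics gives
$$\mathbb EG_J=\sum_{j,k}\omega_j\,Z_J(e^j_{0k})^*Z_J(e^j_{0k}).$$
By (2), only degrees with $|j-J|\le L$ contribute. Without the weights $\omega_j$, the sum equals $(2J+1)I$, by Parseval's identity and (9). Therefore
$$\mathbb EG_J\succeq(2J+1)\min_{|j-J|\le L}\omega_j\;I\succeq\big((2J+1)\omega_J-O(\Lambda Lh^3)\big)I .\tag{15}$$

**Summing the errors.** The number $s_J^2$ is the least eigenvalue of the matrix $Z_J^*Z_J$ in (11). Combine (12), (13) and (15), sum over $J$, and use (14) and $L\le d\le N$. This gives
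$$\mathbb E\tau\lesssim N^2h^2+\frac1{\Lambda h}+\Lambda^2Nh^3+h^2\Lambda^{3/2}N^{1/2}\log\Lambda\le\gamma^{10}+\gamma+\gamma^3+\gamma .$$
Some choice of masks therefore has $\tau\lesssim\gamma$. ∎

### B.3 Proofs of Theorems 4.1 and 4.2

If $\gamma\le1/2$, Theorem 4.1 follows from Lemmas 4.1 and 4.2. Otherwise it holds with $A=I$, $B(T)=0$ and any $C\ge2$. ∎

For Theorem 4.2, let $T$ have an integrable kernel $g$. We claim that each $T_p$ is compact, and that $p\mapsto T_p$ is norm continuous on $[0,\infty)$ and tends to zero at infinity. For smooth compactly supported $g$, this is clear from the formula for $T_\xi$. The general case follows by density, since Schur's test gives $\|T_p\|\le\|g\|_1$. By compactness of the family $\{T_p\}\cup\{0\}$, we also have $\Pi_kT_p\Pi_k\to T_p$ uniformly in $p$.

Use the shells $((r-1)/k,r/k]$ for $r\le k^2$, together with $(k,\infty)$. Let $T^{(k)}_p$ equal $\Pi_kT_{r/k}\Pi_k$ on the $r$-th bounded shell, and zero on the last shell. Then $T^{(k)}\to T$ in norm and $\|T^{(k)}\|\le\|T\|$.

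Choose $A_k$ from Theorem 4.1 for these shells, with $L=k$ and relative error at most $1/k$. This choice does not depend on $T$. Taking $B_k=B(T^{(k)})$ proves part 1. Part 2 follows because
$$\|A_k^*B_kA_k(f-\Pi_kf)\|\le\|T\|\,\|f-\Pi_kf\|\to0 .$$

For the last assertion, fix a large $k$ and let $a$ be the symbol of $A_k$. Let $\zeta_n$ be an even, nonnegative Schwartz approximate identity whose Fourier transforms have compact support. The symbols $(a1_{|\xi|\le n})*\zeta_n$ have modulus at most one, and their kernels are real, smooth and compactly supported. They converge to $a$ locally in measure. The associated layers and their adjoints therefore converge on each input to $A_k$ and $A_k^*$. ∎

### B.4 Proof of Theorem 4.3

The operators on $V_L$ that preserve helicity form a complex space of dimension $n_L=\sum_md_m^2\asymp(L+1)^5$. Since $\mathcal C$ is an antiunitary involution of each $V_{L,m}$, this space has a basis $E_1,\dots,E_{n_L}$ of operators that commute with $\mathcal C$. Put
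$$T_p=\sum_i\zeta_i(p)E_i,$$
where the $\zeta_i$ are smooth real functions with disjoint compact supports in $(0,\infty)$, and $\zeta_i=1$ on an interval $I_i$. The corresponding $\hat g$ is smooth and compactly supported, so $T$ has an integrable kernel.

**Part 1.** Choose $L$ with $n_L>w^2(2L+1)^2$, and let $S=B_2AB_1$. Rotational layers commute with $\Pi_L$. The operator $\Pi_LA_p\Pi_L$ depends linearly on the spherical harmonic coefficients of $a(p\,\cdot)$ of degree at most $2L$. Hence all the operators $\Pi_LS_p\Pi_L$ lie in one space of dimension at most $w^2(2L+1)^2$. Their averages over the $n_L$ intervals $I_i$ are therefore linearly dependent.

Each entry of such an average has the form $\langle Sf,f'\rangle$ for fixed signals $f,f'$. Indeed, up to a constant, take
$$\hat f(\xi,\cdot)=|\xi|^{-1}1_{I_i}(|\xi|)\,\lambda_{Q(\xi)}\varphi,$$
where $\varphi\in V_L$ and $Q$ is measurable with $Q(\xi)e_3=\xi/|\xi|$, and define $f'$ in the same way. Linear dependence thus passes to limits on each input. The averages for $T$ are the $E_i$, which are independent.

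**Part 2.** Take $L=1$, so that $n_1=34>9$. Include in the basis the orthogonal projections onto the constant function and onto $u=e^1_{10}$. Both commute with $\mathcal C$ by (1).

Adjacent layers of the same kind can be merged, and part 1 with $w=1$ handles products $B_2AB_1$. It remains to bound $\delta=\|S-T\|$ from below for $S=A_2BA_1$. After an arbitrarily small perturbation, we may assume that both symbols are bounded away from zero. Write $S_p=b_pBa_p$, where $a_p$ and $b_p$ are functions on $S^2$.

Choose radii $p,p'$ at which the error is at most $\delta$, and at which $T_p$ and $T_{p'}$ are the projections onto $1$ and $u$ respectively. Then $S_p$ has norm at most $\delta$ on helicity one, and $S_{p'}$ has norm at most $\delta$ on helicity zero. Let $s$ and $t$ be medians of $|a_{p'}/a_p|$ and $|b_{p'}/b_p|$.

Suppose that $st\le1$. The sets $E=\{|a_{p'}/a_p|\le s\}$ and $F=\{|b_{p'}/b_p|\le t\}$ have measure at least $1/2$, and
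$$1_FS_{p'}1_E=(1_F\,b_{p'}/b_p)\;S_p\;(1_E\,a_{p'}/a_p).$$
This operator has norm at most $\delta$ on helicity one. Hence
$$\|1_Fu\|\,\|1_Eu\|=\|1_FT_{p'}1_E\|\le2\delta .$$
Now $|u|^2=\frac32(1-\eta_3^2)$, and $\eta_3$ is uniform on $[-1,1]$. The integral of $|u|^2$ over a set of measure at least $1/2$ is at least $\frac32\int_{1/2}^1(1-z^2)\,dz=5/16$. So $\delta\ge5/32$.

If $st>1$, reverse the inequalities that define $E$ and $F$, exchange $p$ and $p'$, and work in helicity zero. The same argument gives $1/2\le2\delta$. ∎

### B.5 Proof of Theorem 4.4

**Lemma B.2 (Coupling to low degrees).** *If $|m|\le\min(L,J)$ and $|j-J|\le L$, then*
$$(2J+1)\sum_{\ell\le L}\langle j0;Jm|\ell m\rangle^2\lesssim L+1 .$$

*Proof.* The sum is at most one, so we may assume $J>8(L+1)$. The sum equals the maximum of $|\psi_0|^2$ over unit vectors
$$\psi=\sum_k\psi_k\,|j,k\rangle\otimes|J,m-k\rangle$$
that lie in the components of degree at most $L$. On these components the raising operator has norm at most $L+1$. Therefore $\sum_{0\le k\le J/2}|\alpha_k\psi_k+\beta_k\psi_{k+1}|^2\le(L+1)^2$, where
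$$\alpha_k=\sqrt{(j+\tfrac12)^2-(k+\tfrac12)^2},\qquad\beta_k=\sqrt{(J+\tfrac12)^2-(k+\tfrac12-m)^2}.$$
In this range $\beta_k\ge J/2$ and $|\alpha_k^2-\beta_k^2|\le4LJ$, so $|\alpha_k-\beta_k|\le8L$. It follows that
$$\Big(\sum_{0\le k\le J/2}|\psi_k+\psi_{k+1}|^2\Big)^{1/2}\le\frac{18(L+1)}J .$$
Some $k$ in the range has $|\psi_k|^2\le2/J$. Also,
$$\big||\psi_k|^2-|\psi_{k+1}|^2\big|\le|\psi_k+\psi_{k+1}|\,(|\psi_k|+|\psi_{k+1}|).$$
Telescoping and Cauchy–Schwarz give $|\psi_0|^2\le(2+36(L+1))/J$. ∎

**A random target.** For each $|m|\le L/2$, choose an orthonormal basis of $V_{L,m}$ fixed by $\mathcal C$. Let $O_m$ be independent uniform signed permutation matrices in these bases. Let $T_p=\bigoplus_mO_m$ for all $p$, extended by zero. There are between $(L+1)/2$ and $L+1$ such helicities, and each has $d_m\ge\frac34(L+1)^2$.

Choose a layer $B$ for each outcome. There are finitely many outcomes, so we can fix one radius $p$ at which all the errors are at most $1/2$.

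For $\varphi\in V_{L,m}$, let $Y_{Jm}\varphi$ and $Y'_{Jm}\varphi$ be the coefficient vectors in degree $J$ of $(A_1)_p\varphi$ and $(A_2^*)_p\varphi$. Put $X_J=\sum_mY_{Jm}O_m^*Y_{Jm}'^*$. Taking the trace against $T_p^*$ gives
$$\frac12\sum_{|m|\le L/2}d_m\le\operatorname{Re}\sum_J\operatorname{tr}(B^JX_J)\le K\sqrt{w(2\Lambda+1)}\,\sum_J\|X_J\|_F .\tag{16}$$
The $O_m$ have mean zero and satisfy $\mathbb E\,O_mXO_m^*=(\operatorname{tr}X/d_m)I$ for every matrix $X$. Hence
$$\mathbb E\|X_J\|_F^2=\sum_{|m|\le L/2}\frac{\|Y_{Jm}\|_F^2\,\|Y'_{Jm}\|_F^2}{d_m}.\tag{17}$$

**The bound for SE(3).** Let $a_j$ be the component of degree $j$ of the symbol of $A_1$ on the sphere of radius $p$. We may take $p$ such that $\sum_j\|a_j\|_2^2\le1$, and likewise for $A_2^*$. Put $b_J=\sum_{|j-J|\le L}\|a_j\|_2^2$, so that $\sum_Jb_J\le2L+1$. By (2), (3), (4) and Lemma B.2,
$$\|Y_{Jm}\|_F^2=\sum_j\|a_j\|_2^2\,(2J+1)\sum_{\ell\le L}\langle j0;Jm|\ell m\rangle^2\lesssim(L+1)\,b_J .$$
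The same bound holds for $Y'_{Jm}$ with a sequence $b'_J$. Then (17) gives $\mathbb E\|X_J\|_F\lesssim\sqrt{(L+1)b_Jb'_J}$. Taking expectations in (16) and applying Cauchy–Schwarz, we obtain
$$(L+1)^3\lesssim K\sqrt{w(2\Lambda+1)}\;(L+1)^{3/2}.$$
This is the first claim.

**The bound for SE(2).** Here a nonzero frequency has a trivial stabilizer, so there is no helicity constraint. The map $\mathcal C$ is defined with the half-turn of the plane. Use one signed permutation matrix on $V_L$, whose dimension is $d=2L+1$.

The degrees $J$ now range over $\mathbb Z$, and each $B^J$ has size $w\times w$. Parseval's identity gives $\sum_J\|Y_J\|_F^2\le d$ and $\sum_J\|Y'_J\|_F^2\le d$. The analogues of (16) and (17) yield
$$\frac d2\le K\sqrt w\sum_J\frac{\|Y_J\|_F\|Y'_J\|_F}{\sqrt d}\le K\sqrt{wd},$$
so $wK^2\ge d/4$. ∎
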